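# SHAPLEY–FOLKMAN BOUNDS WITHOUT HINDSIGHT FOR ADDITIVELY COUPLED SCENARIO MODELS

Claude

*Autonomous unpublished manuscript*

We consider finite scenario models in which each decision is chosen from a compact, possibly nonconvex set. The set and the effects of the choice are known when it is made, and decisions interact only through a convex function of an $m$-dimensional sum. We determine, up to absolute constants, the worst-case loss in passing from the convexified problem, which progressive hedging solves, to an admissible policy free of hindsight. Order the decisions by their information, and let $\kappa_m$ be the largest sum of squared diameters of their effects over a union of $m$ antichains. For an $L$-Lipschitz coupling, the loss and the duality gap of scenario decomposition are at most $L\sqrt{6\kappa_m}$. For every pattern of observations, some instance has loss at least $L\sqrt{\kappa_m}/12$. When information is never lost, $\kappa_m$ involves only the $m$ largest diameters, however many stages and scenarios there are.

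**1. Introduction.** Decisions in planning models are often indivisible: a turbine runs or stands idle, an order is accepted or refused. For deterministic models there is a classical reason to expect that little is lost by relaxing such choices. By the Shapley–Folkman–Starr theorem [1], a sum of compact sets in $\mathbb R^m$ differs from its convex hull by a distance controlled by the $m$ largest of the sets. Aubin and Ekeland [2] turned this principle into a bound on duality gaps.

For convex models under uncertainty, the progressive hedging algorithm of Rockafellar and Wets [3] combines solutions of single-scenario problems into an optimal policy, together with prices that exactly offset the value of hindsight. For nonconvex models they prove only that a limit of the algorithm, if there is one, is stationary. They also point out that their theory does not require information to be retained from one period to the next.

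We ask how far the convex theory and its prices can be from the *global* optimum of a nonconvex model. For the additive models of Shapley–Folkman theory, the answer depends on exactly how information is retained.

Let $S$ be a finite set of scenarios with weights $p_s>0$ summing to 1. For $t=1,\dots,T$, a partition $\mathcal A_t$ of $S$ into *bundles* describes what is known when decision $t$ is made. A function of $s$ is *observable at $t$* if it is constant on each bundle of $\mathcal A_t$. In scenario $s$ the cost is

$$f_s(x)=\sum_{t=1}^T q_t(s)\cdot x_t+g\Big(\sum_{t=1}^T M_t(s)x_t,\ s\Big),\qquad x_t\in C_t(s).\tag{1.1}$$

The nonempty compact set $C_t(s)\subset\mathbb R^{n_t}$, the vector $q_t(s)$ and the $m\times n_t$ matrix $M_t(s)$ are observable at $t$. The function $g(\cdot,s)$ is finite and convex, and may depend on $s$ in any way. Continuous nonlinear costs and effects of $x_t$, if observable at $t$, are covered by appending their values to $x_t$ as coordinates. Throughout, $d_t$ is an upper bound on the Euclidean diameter of $M_t(s)C_t(s)$ for all $s$.

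Suppose the problem has been solved with each $C_t(s)$ replaced by its convex hull. Rounding the solution by Starr's theorem, one scenario at a time, uses hindsight. Applying that theorem to all scenarios together raises the dimension from $m$ to $m|S|$. Rounding each decision independently at random, as in Cassels [4], avoids hindsight but incurs an error of order $(\sum_t d_t^2)^{1/2}$, which grows with the horizon.

Call a set of decisions an *antichain* if none of its members has all the information of another member, and put

$$\kappa_m=\max\Big\{\sum_{t\in R}d_t^2\ \Big|\ R\text{ is a union of }m\text{ antichains}\Big\}.\tag{1.2}$$

Our main result is that $\sqrt{\kappa_m}$ is the correct order of the error.

- For every information structure, every relaxed policy can be rounded at random, without bias and without hindsight, with mean square error at most $6\kappa_m$ in every scenario (Theorem 5.2).
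- For every specification of which sources of uncertainty each decision observes, there are data for which every rounding has weighted mean error at least $\sqrt{\kappa_m}/12$ (Theorem 5.4).

If information is *nested*, meaning that each $\mathcal A_{t+1}$ refines $\mathcal A_t$, then $\kappa_m$ is the sum of the $m$ largest $d_t^2$. Starr's bound thus survives on every scenario tree, up to a constant. If the decisions are divided among $w$ agents who each retain their own information, and $d_t\le d$, then $\kappa_m\le wmd^2$. If each period brings a new observation and discards the oldest, then $\kappa_m=\sum_t d_t^2$, and in the worst case independent rounding cannot be improved in order.

For nested information we also treat random linear dynamics with running costs, hard budget constraints, and Lipschitz nonlinear dynamics. We make no claim about nonconvex problems outside these forms, or about the convergence of progressive hedging applied directly to a nonconvex problem.

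**2. General framework.** We write $E$ for averages with the weights $p_s$, and $\mathbb E$ for expectations over auxiliary randomness. A *policy* $X$ assigns to each $s$ a vector $(X_1(s),\dots,X_T(s))$. Following [3], it is *implementable* if each $X_t$ is observable at $t$, and *admissible* if $X_t(s)\in C_t(s)$ for all $t$ and $s$. These two sets of policies are denoted by $\mathcal N$ and $\mathcal C$. Replacing each $C_t(s)$ by its convex hull gives $\bar{\mathcal C}$.

Under the inner product $\langle X,W\rangle=E\{X\cdot W\}$, the orthogonal projection $J$ onto $\mathcal N$ averages each $X_t$ over the bundles of $\mathcal A_t$. With $F(X)=E\{f_s(X(s))\}$, the three problems of interest are

$$(\mathcal P)\qquad \text{minimize }F(X)\text{ over }X\in\mathcal C\cap\mathcal N,$$

$$(\bar{\mathcal P})\qquad \text{minimize }F(X)\text{ over }X\in\bar{\mathcal C}\cap\mathcal N,$$

$$(\mathcal D)\qquad \text{maximize }\min_{X\in\mathcal C}\{F(X)+\langle X,W\rangle\}\text{ over }W\in\mathcal N^\perp.$$

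The variables in $(\mathcal D)$ are the information prices of [3], and its inner minimization separates by scenario. Policies in $\mathcal C\cap\mathcal N$ are called *feasible*, and those in $\bar{\mathcal C}\cap\mathcal N$ *relaxed*. For policies $X$ and $\bar X$ we put $Y=\sum_tM_tX_t$ and $\bar Y=\sum_tM_t\bar X_t$.

Write $t\prec u$ if $\mathcal A_u$ strictly refines $\mathcal A_t$, or if $\mathcal A_u=\mathcal A_t$ and $t<u$. This is a partial order whose antichains are those in (1.2). A *chain* is a set that it orders totally.

A *lottery for* a relaxed policy $\bar X$ is a random feasible policy $X$, taking finitely many values and drawn independently of the scenario, such that $\mathbb EX=\bar X$. A random vector $U$ is *dominated by* $N(0,\Sigma)$ if

$$\mathbb E\,\psi(U)\le\mathbb E\,\psi(G)\quad\text{for every finite convex }\psi,\qquad G\sim N(0,\Sigma).\tag{2.1}$$

By Jensen's inequality, domination persists when $\Sigma$ increases in the semidefinite order $\preceq$.

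The gap between $(\mathcal P)$ and $(\mathcal D)$ for integer problems has been studied by Carøe and Schultz [5], Sen, Higle and Birge [6], and Dentcheva and Römisch [7]. Zhang and Jiang [8] close it by admitting nonlinear prices. Dey and Xu [9] refine the Shapley–Folkman bound for deterministic problems. Cetin, Chen and Goldberg [10] compute and round relaxed policies for correlated packing problems, with a total loss of $\epsilon T$.

The closest work is in discrepancy theory. When information is nested and each choice is between a vector of length at most 1 and its negative, rounding is the problem of online vector balancing. Bansal et al. [11] and Alweiss, Liu and Sawhney [12] obtained bounds with logarithmic factors, and Kulkarni, Reis and Rothvoss [13] proved a subgaussian bound independent of the horizon. Liu, Sah and Sawhney [14] introduced balancing walks that preserve a Gaussian law, and Aden-Ali [15] coupled three such walks to obtain an efficient signing rule.

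Propositions 3.1 and 3.2 below are that coupling, reproved for completeness. Rounding one binary digit at a time comes from Lovász, Spencer and Vesztergombi [16]. The nested case of our upper bound with equal diameters therefore follows from known results once it is put in these terms.

What is new is the treatment of partially ordered information and unequal diameters, the matching lower bound, and the consequences for scenario decomposition. The mechanism is to carry rounding errors along weighted chains that may overlap. Each decision pools the errors on the chains through it, makes its choice, and divides the new error among those chains.

The tools are collected in §3, and duality is treated in §4. The main theorems are in §5, and §6 gives the further results for nested information.

**3. Basic tools.** The first two propositions produce a sign from three Gaussian vectors without disturbing the law of any one of them.

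PROPOSITION 3.1. *Let $a_i,b_i\in[0,\frac13]$ satisfy $a_i+b_i\ge\frac13$ for $i=1,2,3$. There are random variables $\delta_i\in\{-1,0,1\}$ such that $\delta_i=1$ with probability $a_i$, $\delta_i=-1$ with probability $b_i$, and always $\delta_1+\delta_2+\delta_3=\pm1$.*

PROOF. Define $\rho\ge0$ by $\sum_i(a_i+b_i)=1+2\rho$. For each $i$ we have $2\rho\le a_i+b_i+\frac13\le2(a_i+b_i)$, so the interval

$$\big[\max\{0,\rho-b_i\},\ \min\{\rho,a_i\}\big]$$

is nonempty. Both $\sum a_i$ and $\sum b_i$ are at most 1, hence both are at least $2\rho$. The upper endpoints therefore sum to at least $\rho$, and the lower endpoints sum to $3\rho-\sum\min\{\rho,b_i\}\le2\rho$. We can thus choose $z_i$ in these intervals with $\rho\le\sum z_i\le2\rho$.

With probability $\rho$, let $\delta$ be a random vector in $\{-1,1\}^3$ with one or two positive entries, the $i$th being positive with probability $z_i/\rho$. This is possible because the polytope $\{z\in[0,1]^3\mid1\le\sum z_i\le2\}$ has integer vertices. With probability $a_i-z_i$ let $\delta$ be the $i$th unit vector, and with probability $b_i-\rho+z_i$ its negative. These probabilities are nonnegative, sum to 1, and give the required marginals. □

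PROPOSITION 3.2. *Let $Z^1,Z^2,Z^3$ each have law $N(0,\Sigma)$, with any joint law. Let $\theta$ be a fixed vector, put $w=\Sigma\theta$, and suppose that $\sigma^2:=\theta\cdot w\le1$. With $\zeta_i=\theta\cdot Z^i$, the numbers*

$$a_i=\tfrac13\min\{1,e^{-\zeta_i-\sigma^2/2}\},\qquad b_i=\tfrac13\min\{1,e^{\zeta_i-\sigma^2/2}\}\tag{3.1}$$

*satisfy the hypotheses of Proposition 3.1. If $\delta$ is drawn accordingly, given the $Z^i$, then each $Z^i+\delta_iw$ has law $N(0,\Sigma)$, and the sign $\varepsilon=\delta_1+\delta_2+\delta_3$ has mean zero.*

PROOF. Either one of the two minima equals 1, or $a_i+b_i\ge\frac23e^{-1/2}>\frac13$. So Proposition 3.1 applies.

The conditional law of $\delta_i$ depends only on $Z^i$. Write $a_i=a(Z^i)$ and $b_i=b(Z^i)$. The Gaussian density $\gamma$ on the range of $\Sigma$ satisfies $\gamma(z\pm w)/\gamma(z)=e^{\mp\theta\cdot z-\sigma^2/2}$. Hence

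$$\gamma(z)a(z)=\tfrac13\min\{\gamma(z),\gamma(z+w)\}=\gamma(z+w)b(z+w).$$

This is detailed balance, so the law of $Z^i$ is preserved. Since $\zeta_i$ is symmetric, $\mathbb Ea_i=\mathbb Eb_i$, and $\mathbb E\varepsilon=0$. □

A *balanced triple* with covariance $\Sigma$ consists of the vectors

$$Z^i=\cos(2\pi i/3)\,G+\sin(2\pi i/3)\,G',\qquad i=1,2,3,$$

where $G$ and $G'$ are independent with law $N(0,\Sigma)$. Each $Z^i$ has that law, and $Z^1+Z^2+Z^3=0$.

The last tool is a weighted, fractional form of the Greene–Kleitman theorem [17]. For weights $\lambda_c\ge0$ on the chains $c$, put

$$\lambda(t)=\sum_{c\ni t}\lambda_c,\qquad\Lambda=\sum_c\lambda_c.$$

PROPOSITION 3.3. *There are chain weights $\lambda_c\ge0$ and numbers $u_t\ge0$ such that*

$$\lambda(t)+u_t\ge d_t^2\ \text{ for all }t,\qquad m\Lambda+\sum_tu_t\le\kappa_m.\tag{3.2}$$

*There are also chain weights with $\lambda(t)\ge d_t^2$ for all $t$ and $\Lambda\le\kappa_1$.*

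PROOF. By linear programming duality, the least possible value of $m\Lambda+\sum u_t$ is the maximum of $\sum d_t^2z_t$ over those $z\in[0,1]^T$ whose sum over each chain is at most $m$. Given such a $z$, let $h_t$ be the largest sum of $z$ over a chain lying strictly below $t$, or 0 if nothing lies below $t$. The intervals $[h_t,h_t+z_t)$ lie in $[0,m)$, and those of comparable indices are disjoint.

Take $\omega$ uniform on $[0,1)$. For each $r=0,\dots,m-1$, the indices whose intervals contain $\omega+r$ form an antichain. Index $t$ belongs to the union of these antichains with probability $z_t$. Hence $\sum d_t^2z_t\le\kappa_m$.

For the last assertion take $m=1$ and add $u_t$ to the weight of the chain $\{t\}$. □

**4. Convexification and duality.** We first locate $(\mathcal D)$ between the other two problems. The argument uses only the observability of the compact sets $C_t$ and the finiteness and convexity of the $f_s$, so it will apply in §6 as well.

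PROPOSITION 4.1. *Problems $(\mathcal P)$ and $(\bar{\mathcal P})$ have optimal solutions, and*

$$\min(\bar{\mathcal P})\le\sup(\mathcal D)\le\min(\mathcal P).\tag{4.1}$$

*Progressive hedging with exact minimization, applied to $(\bar{\mathcal P})$, generates aggregated policies that are relaxed policies and converge to an optimal solution of $(\bar{\mathcal P})$.*

PROOF. Both feasible sets are nonempty and compact. The second inequality is weak duality.

Let $\bar X$ solve $(\bar{\mathcal P})$. There is a subgradient $V$ of $F$ at $\bar X$ with $\langle JV,X-\bar X\rangle=\langle V,X-\bar X\rangle\ge0$ for all $X\in\bar{\mathcal C}\cap\mathcal N$. Varying one component on one bundle gives

$$(JV)_t(s)\cdot(x-\bar X_t(s))\ge0\quad\text{for all }x\in\operatorname{conv}C_t(s).$$

Put $W=JV-V\in\mathcal N^\perp$. For every $X\in\bar{\mathcal C}$, implementable or not,

$$F(X)+\langle X,W\rangle\ge F(\bar X)+\langle JV,X-\bar X\rangle\ge F(\bar X).$$

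This proves the first inequality. It also shows that $W$ solves the dual of $(\bar{\mathcal P})$. Theorem 5.1 of [3] gives convergence in the convex case whenever primal and dual solutions exist. Finally, $J$ maps $\bar{\mathcal C}$ into itself, because the sets $\operatorname{conv}C_t$ are convex and observable at $t$. □

In examples we shall use the following observation. If $\mathcal C=-\mathcal C$ and $F$ is even, averaging the Lagrangian at $X$ and $-X$ eliminates $W$. Thus

$$\sup(\mathcal D)=\min_{X\in\mathcal C}F(X),\tag{4.2}$$

which is the value under perfect hindsight.

A gap of order $\sqrt{\kappa_m}$ can occur with nested information and just two equally weighted scenarios. Take $q=0$, $M_t=I$ and $g=|\cdot|$. For each unit coordinate vector $e_r$, two decisions are chosen from $\{\pm e_r\}$ before the scenario is revealed. Afterward a third is chosen, from $\{0\}$ in one scenario and from $\{\pm2e_r\}$ in the other. If $k$ of the $m$ early pairs agree, the cost is at least $\sqrt k+\sqrt{m-k}\ge\sqrt m$. By (4.2) the dual value is 0, while $\kappa_m=16m$.

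The observability of $M_t$ cannot be dropped. Let $m=1$, $C_t=\{\pm1\}$, $q=0$ and $g=|\cdot|$, and let the $M_t$ be independent fair signs, each revealed just after decision $t$. Under every feasible policy $Y$ is the endpoint of a simple random walk, so $\min(\mathcal P)$ has order $\sqrt T$. Yet $\sup(\mathcal D)\le1$ by (4.2).

**5. Rounding under general information.** Fix a relaxed policy $\bar X$ and chain weights with

$$\lambda(t)\ge d_t^2\quad\text{for all }t.\tag{5.1}$$

On each bundle of $\mathcal A_t$, write $\bar X_t$ as a convex combination of finitely many points of $C_t$, listed in a fixed order. We call the coefficients *shares*. Suppose for now that all shares are multiples of $2^{-\ell}$.

LEDGER ALGORITHM. *Carry out the following pass for $j=\ell,\ell-1,\dots,1$.*

*Step* 1. *Independently for each chain $c$, draw a balanced triple $(Z_c^1,Z_c^2,Z_c^3)$ in $\mathbb R^m$ with covariance $\lambda_cI$. This is the ledger of $c$.*

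*Step* 2. *Visit the indices $t$ in a fixed order compatible with $\prec$. At $t$, pair off in their listed order the points whose shares are odd multiples of $2^{-j}$. For each pair $(x,x')$ perform Step 3 with $v=M_t(x-x')$.*

*Step* 3. *Draw $\delta$ and $\varepsilon$ as in Proposition 3.2, using in (3.1) the values*

$$\zeta_i=\frac{v}{\lambda(t)}\cdot\sum_{c\ni t}Z_c^i,\qquad\sigma^2=\frac{|v|^2}{\lambda(t)}.$$

*For each $c\ni t$ and each $i$, add $\delta_i\lambda_cv/\lambda(t)$ to $Z_c^i$. Add $\varepsilon2^{-j}$ to the share of $x$ and subtract it from the share of $x'$.*

If $\lambda(t)=0$ then $v=0$, and the quotients are read as 0. The shares sum to 1, so the number of points to be paired is even. After pass $j$ the shares are nonnegative multiples of $2^{-j+1}$. After the last pass one point has share 1, and that point is the decision $X_t$.

Since the passes have separate ledgers, decision $t$ can perform its part of all of them at once. It needs its own data and shares and the ledgers of the chains through it. It does not consult the costs, the weights $p_s$, or any other bundle.

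THEOREM 5.1. *Under (5.1), every relaxed policy $\bar X$ has a lottery $X$ such that, in every scenario $s$, the error $Y(s)-\bar Y(s)$ is dominated by $N(0,3\Lambda I)$. In particular, there is a lottery with errors dominated by $N(0,3\kappa_1I)$.*

PROOF. Assume first that the shares are multiples of $2^{-\ell}$. Draw all random inputs in advance, independently of one another and in common for all scenarios. These are the initial triples and one uniform number for each pass, index and position in the list of pairs.

Fix these inputs. We show by induction that everything computed at $t$ is observable at $t$. When $t$ is visited, the ledger of a chain $c\ni t$ has either its initial value or the value left by the preceding member $u$ of $c$. That value is observable at $u$, hence at $t$, since $u\prec t$. The shares left at $t$ by earlier passes are observable at $t$, as are the data. Nothing else is used. The output is therefore feasible.

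Now fix a scenario and a pass $j$, and condition on the inputs of all earlier passes. The pairs and vectors $v$ of pass $j$ are then deterministic. Stack the ledgers as $Z^i=(Z_c^i)_c$. Initially each $Z^i$ has law $N(0,\Sigma)$, where $\Sigma$ is block diagonal with blocks $\lambda_cI$.

Step 3 is the operation of Proposition 3.2 with

$$\theta_c=v/\lambda(t)\ \text{ for }c\ni t,\qquad\theta_c=0\ \text{ otherwise}.$$

Indeed, $\Sigma\theta$ has blocks $\lambda_cv/\lambda(t)$ for $c\ni t$, and $\theta\cdot\Sigma\theta=|v|^2/\lambda(t)\le1$ by (5.1). Each $Z^i$ therefore keeps the law $N(0,\Sigma)$ throughout the pass. In particular its blocks remain independent, although chains meet and separate. Every sign has conditional mean zero, which gives $\mathbb EX=\bar X$.

Put $G^i=\sum_cZ_c^i$, which has law $N(0,\Lambda I)$. The sum $G^1+G^2+G^3$ starts at zero, and each execution of Step 3 adds $\varepsilon v$ to it. The change in $Y$ during the pass is therefore

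$$\Delta_j=2^{-j}(G^1+G^2+G^3),$$

with the $G^i$ taken at the end of the pass. This is the average of three vectors with law $N(0,9\cdot4^{-j}\Lambda I)$. By convexity, $\Delta_j$ is conditionally dominated by that law.

The conditioning fixes $\Delta_{j+1},\dots,\Delta_\ell$. In $\mathbb E\,\psi(\Delta_1+\dots+\Delta_\ell)$ we may thus replace $\Delta_1$, then $\Delta_2$, and so on by independent Gaussian vectors without decreasing the value. Since $\sum_{j\ge1}9\cdot4^{-j}=3$, the domination follows.

For arbitrary shares, approximate them by dyadic shares on the same points. The resulting lotteries are probability vectors on one finite set of policies, so a subsequence converges. The mean and each inequality (2.1) pass to the limit. The last assertion follows from Proposition 3.3. □

The overlapping of chains matters. Suppose the decisions form layers $0,\dots,k$, each lying entirely below the next, where layer $j$ is an antichain of $2^j$ decisions with $d_t^2=2^{-j}$. Then $\kappa_1=1$. In any partition into chains, at least $2^j$ chains contain a decision with $d_t^2\ge2^{-j}$, so the largest squared diameters of the chains sum to at least $1+k/2$. A bound obtained by balancing disjoint chains separately would lose a factor of order $\log T$.

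THEOREM 5.2. *For every information structure, every relaxed policy $\bar X$ has a lottery $X$ such that*

$$\mathbb E\,|Y(s)-\bar Y(s)|^2\le6\kappa_m\quad\text{for all }s\in S.\tag{5.2}$$

PROOF. Take $\lambda$ and $u$ as in (3.2), and call $t$ *covered* if $\lambda(t)\ge d_t^2/2$. Freeze the other decisions at $\bar X_t$, so that their diameters become zero, and apply Theorem 5.1 with chain weights $2\lambda_c$. This rounds the covered decisions with mean square error at most $6m\Lambda$.

Round each uncovered decision independently, using its shares as probabilities. The variance of $M_tX_t$ is half the mean square distance between two independent copies, hence at most $d_t^2/2\le u_t$. All these errors are independent and have mean zero. The total mean square error is at most $6m\Lambda+\sum u_t\le6\kappa_m$. □

COROLLARY 5.3. *In model (1.1), if every $g(\cdot,s)$ is $L$-Lipschitz, then for any weights $p_s$,*

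$$0\le\min(\mathcal P)-\sup(\mathcal D)\le\min(\mathcal P)-\min(\bar{\mathcal P})\le L\sqrt{6\kappa_m}.$$

*If instead every $g(\cdot,s)$ has an $L$-Lipschitz gradient, the same holds with $3L\kappa_m$ on the right.*

PROOF. Apply Theorem 5.2 to an optimal $\bar X$. The linear terms are unchanged in expectation. Hence $\mathbb EF(X)-F(\bar X)$ is at most $L\,E\,\mathbb E|Y-\bar Y|$ in the first case and $\frac L2E\,\mathbb E|Y-\bar Y|^2$ in the second. Some outcome of the lottery costs no more than the mean. Now use (4.1). □

For a given $\bar X$, one lottery serves every weighting, but a single policy need not. To see this, adapt the usual adversary in balancing games [18]. Let $s\in\{\pm1\}^T$, with $s_t$ revealed after decision $t$. In $\mathbb R^2$ choose a unit vector $v_t$, depending only on $s_1,\dots,s_{t-1}$, orthogonal to $\sum_{u<t}s_uv_u$. Put $C_t=\{\pm v_t\}$, $M_t=I$ and $\bar X=0$. Every feasible policy has a scenario that copies its choices, and in that scenario $|Y|^2=T$.

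We next show that $\kappa_m$ cannot be replaced by anything of smaller order, for any pattern of observations.

THEOREM 5.4. *Let $m\ge1$, positive numbers $d_1,\dots,d_T$, and nonempty sets $I_1,\dots,I_T\subset\{1,\dots,k\}$ be given. For a sufficiently large finite set $\Xi$, let $S=\Xi^k$ with equal weights, and let decision $t$ observe exactly the coordinates $s_j$ with $j\in I_t$. Then there are observable sets $C_t(s)\subset\mathbb R^m$, each with at most two points and diameter at most $d_t$, such that for $q=0$, $M_t=I$ and $g=|\cdot|$,*

$$\min(\bar{\mathcal P})=0,\qquad\sup(\mathcal D)\le\tfrac12\sqrt{\kappa^0},\qquad\min(\mathcal P)\ge\tfrac1{12}\sqrt{\kappa_m}.$$

*Here $\kappa^0$ is the sum of the $m$ largest $d_t^2$.*

PROOF. Choose disjoint antichains $R_1,\dots,R_m$ attaining (1.2), and disregard any that are empty. Within each, no set $I_t$ contains another. Put $K_r=\sum_{t\in R_r}d_t^2$. We take

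$$C_t(s)=\{\pm\tfrac12d_t\chi_t(s)e_r\}\quad\text{for }t\in R_r,$$

and $C_t=\{0\}$ for the remaining $t$, with functions $\chi_t:\Xi^{I_t}\to\{0,1\}$ still to be chosen.

The zero policy is relaxed. With hindsight, choosing each sign against the running sum keeps coordinate $r$ within $\frac12\max_{t\in R_r}d_t$ of zero. Together with (4.2), this gives the first two assertions.

To choose $\chi_t$, write $I=I_t$. Let $\mathcal K$ be the convex hull of the products $\prod_{j\in I}\phi_j$, where each $\phi_j:\Xi^I\to\mathbb C$ has modulus at most 1 and does not depend on $s_j$. For $\varphi:\Xi^I\to\{\pm1\}$ and $\Psi\in\mathcal K$,

$$|E\{\varphi\Psi\}|^{2^{|I|}}\le E\prod_{\omega\in\{0,1\}^I}\varphi(s^\omega).\tag{5.3}$$

On the right, $s^0$ and $s^1$ are independent and uniform, and $s^\omega=(s_j^{\omega_j})_{j\in I}$. This is the cylinder inequality originating in Babai, Nisan and Szegedy [19]. For a single product it follows from $|I|$ applications of the Cauchy–Schwarz inequality, each removing one $\phi_j$, and it extends to $\mathcal K$ by convexity.

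Choose $\varphi$ uniformly at random. The product in (5.3) has mean zero unless $s_j^0=s_j^1$ for some $j$, so the right side has mean at most $|I|/|\Xi|$. For large $\Xi$, some $\varphi$ therefore makes $\sup_{\Psi\in\mathcal K}|E\{\varphi\Psi\}|$ as small as we wish. Take $\chi_t=(1+\varphi)/2$.

For $t\in R_r$ put $\alpha_t=2d_t/\sqrt{K_r}$ and

$$H_t(\zeta)=\max_\pm\operatorname{Re}(e^{\pm i\alpha_t}\zeta)-\operatorname{Re}\zeta.$$

On the unit disc, $H_t$ is a uniform limit of polynomials in $\zeta$ and $\bar\zeta$ that do not depend on $\Xi$. The set $\mathcal K$ contains 1 and is closed under products and conjugation. By taking $\Xi$ large enough we can thus arrange, for every such $t$, that

$$\big|E\{(\chi_t-\tfrac12)H_t(\Psi)\}\big|\le\eta:=\frac1{20T}\quad\text{for all }\Psi\in\mathcal K.\tag{5.4}$$

Now let $X$ be feasible and fix $r$. For $t\in R_r$ write $X_t=z_te_r$. Put $z=\sum_{t\in R_r}z_t$, $\tau=4/\sqrt{K_r}$ and $\beta_t=e^{i\tau z_t}$. Then

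$$E\cos(\tau z)=\operatorname{Re}E\prod_{t\in R_r}\beta_t.$$

We replace the factors of this product one at a time.

Suppose the factors other than $\beta_t$ are any functions of modulus at most 1, the one with index $u$ being observable at $u$. Let $\Psi$ be the average of their product over the coordinates outside $I_t$. Each of them is independent of some coordinate in $I_t$, because $I_t\not\subset I_u$. Hence $\Psi\in\mathcal K$. Since $\beta_t=1$ where $\chi_t=0$, and $\beta_t=e^{\pm i\alpha_t}$ elsewhere, (5.4) gives

$$\operatorname{Re}E\{\beta_t\Psi\}\le E\{\operatorname{Re}\Psi+\chi_tH_t(\Psi)\}\le E\{\operatorname{Re}\Psi+\tfrac12H_t(\Psi)\}+\eta=\operatorname{Re}E\{\beta_t'\Psi\}+\eta.$$

Here $\beta_t'=\frac12(1+e^{\pm i\alpha_t})$, with the sign attaining the maximum in $H_t(\Psi)$. This new factor is observable at $t$ and has modulus $\cos(d_t/\sqrt{K_r})$.

After all factors have been replaced, the inequality $\cos x\le e^{-x^2/2}$ on $[0,1]$ yields

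$$E\cos(\tau z)\le\prod_{t\in R_r}\cos\frac{d_t}{\sqrt{K_r}}+T\eta\le e^{-1/2}+\tfrac1{20}<\tfrac23.$$

Since $1-\cos x\le|x|$, we obtain $E|z|\ge1/(3\tau)=\sqrt{K_r}/12$. As $z$ is coordinate $r$ of $Y$, Jensen's inequality gives $E|Y|\ge\frac1{12}(\sum_rK_r)^{1/2}=\frac1{12}\sqrt{\kappa_m}$. □

The Lipschitz bound on $\min(\mathcal P)-\min(\bar{\mathcal P})$ thus has the right order for every pattern. The same is true for the duality gap once $\kappa_m$ exceeds a sufficiently large constant multiple of $\kappa^0$. These are worst-case statements, and the construction uses very many scenarios.

**6. Further results in the nested case.** Assume from now on that information is nested. We may then allow dynamics, running costs, and diameters that become known only as time passes. Replace (1.1) by

$$f_s(x)=\sum_{t=1}^T\big[q_t(s)\cdot x_t+g_t(y_t,s)\big],\qquad y_t=B_t(s)y_{t-1}+M_t(s)x_t,\quad y_0=0.\tag{6.1}$$

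The matrices $B_t$ are observable at $t$, and each $g_t(\cdot,s)$ is finite and convex. We write $Y_t$ and $\bar Y_t$ for the states under $X$ and $\bar X$.

Under independent rounding, the error covariance is the sum of an inherited term and a new one. The next theorem replaces that sum by any common upper bound, apart from a fixed factor.

THEOREM 6.1. *Let information be nested. Let $\Sigma_0=0$, and let $\Sigma_t(s)$ be positive semidefinite matrices, observable at $t$, such that in every scenario*

$$\Sigma_t\succeq B_t\Sigma_{t-1}B_t^\top,\qquad\Sigma_t\succeq vv^\top\ \text{ for all }v\in M_t(C_t-C_t).\tag{6.2}$$

*Then every relaxed policy has a lottery for which $Y_t(s)-\bar Y_t(s)$ is dominated by $N(0,3\Sigma_t(s))$ for all $t$ and $s$.*

*In particular, if $\|B_t\|\le1$, $d_t\le d$, and each $g_t(\cdot,s)$ is $L_t$-Lipschitz, then*

$$\min(\mathcal P)-\sup(\mathcal D)\le\min(\mathcal P)-\min(\bar{\mathcal P})\le d\sqrt{3m}\sum_tL_t.$$

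PROOF. In each pass use a single ledger $(Z^1,Z^2,Z^3)$, initially zero. On arriving at $t$, replace $Z^i$ by

$$B_tZ^i+(\Sigma_t-B_t\Sigma_{t-1}B_t^\top)^{1/2}N^i,$$

where $(N^1,N^2,N^3)$ is a fresh balanced triple with covariance $I$. This changes the law of each $Z^i$ from $N(0,\Sigma_{t-1})$ to $N(0,\Sigma_t)$, and multiplies $Z^1+Z^2+Z^3$ by $B_t$.

For each pair, apply Proposition 3.2 with $\theta=\Sigma_t^+v$, where $\Sigma_t^+$ is the pseudoinverse. By (6.2), $v$ lies in the range of $\Sigma_t$ and $v\cdot\Sigma_t^+v\le1$. Thus $w=v$ and the proposition applies. Update the shares as before. By nestedness, everything computed at $t$ is observable at $t$.

Pass $j$ changes the state at $t$ by $2^{-j}(Z^1+Z^2+Z^3)$, with the ledger read at the end of period $t$. Given the earlier passes, this change is dominated by $N(0,9\cdot4^{-j}\Sigma_t)$. The rest of the proof of Theorem 5.1 is unchanged. For the last assertion take $\Sigma_t=d^2I$ for $t\ge1$ and argue as in Corollary 5.3. □

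The first application has constraints that must hold in every scenario. It concerns packing problems with arbitrarily correlated arrivals, of the kind considered in [10].

COROLLARY 6.2. *Let information be nested. In each period one action is chosen from a finite menu, observable in that period, which includes doing nothing. An action earns a reward in $[0,1]$ and consumes a vector in $[0,1]^m$ with at most $k$ nonzero entries, each at least $\iota>0$. Total consumption must not exceed a fixed budget $b\in\mathbb R_+^m$ in any scenario. Then allowing fractional actions raises the optimal expected reward of implementable policies by at most*

$$m\,(1+\sqrt k/\iota),$$

*whatever the horizon, the scenarios and their weights.*

PROOF. Round an optimal fractional policy by Theorem 6.1 with $B_t=I$ and $\Sigma_t=2kI$. The expected reward is unchanged. For each resource $r$ and each scenario,

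$$\mathbb E\,(Y_{T,r}-b_r)^+\le\sqrt{6k/(2\pi)}\le\sqrt k.$$

Now replace an action by doing nothing whenever it would exceed the remaining budget. The resulting policy is implementable and respects the budget.

An action dropped on account of resource $r$ consumes at least $\iota$ of it, and occurs when the unrepaired total $Y_{t,r}$ exceeds $b_r$. There are therefore at most $1+(Y_{T,r}-b_r)^+/\iota$ such actions, each forfeiting a reward of at most 1. Sum over $r$ and select the best outcome of the lottery. □

The second application is to nonlinear stochastic control with discrete actions. With $h=1/T$ and a given $y_0\in\mathbb R^m$, consider

$$y_t=y_{t-1}+h\,\phi_t(y_{t-1},u_t,s)+\nu_t(y_{t-1},s),\qquad u_t\in U_t(s).$$

The finite sets $U_t$ and the functions $\phi_t,\nu_t$ are observable at $t$. A *relaxed control* replaces $\phi_t$ by an observable convex combination over $u\in U_t$.

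COROLLARY 6.3. *Let information be nested, with $\mathcal A_0=\{S\}$. Suppose $\phi_t$ is $L$-Lipschitz in $y$ and $|\phi_t(y,u,s)-\phi_t(y,u',s)|\le d$. Suppose also that for all $y,y'$ and $A\in\mathcal A_{t-1}$,*

$$E\{\nu_t(y,s)\mid A\}=0,\qquad E\{|\nu_t(y,s)-\nu_t(y',s)|^2\mid A\}\le L^2h|y-y'|^2.$$

*For the trajectory $\bar y$ of any relaxed control, some implementable ordinary control has a trajectory $y$ with*

$$\big(E|y_T-\bar y_T|^2\big)^{1/2}\le3e^{3L^2}d\sqrt m\,/\,T.$$

PROOF. Apply Theorem 6.1 to the sets $C_t=\{h\phi_t(\bar y_{t-1},u,s)\mid u\in U_t\}$, with $B_t=M_t=I$ and $\Sigma_t=h^2d^2I$. This gives a random implementable control whose accumulated rounding error has mean square at most $3mh^2d^2$ at every $t$.

The difference $y_t-\bar y_t$ is the sum of this error, the accumulated differences of $h\phi$ at the two trajectories, and the accumulated differences of $\nu$. Put $\Gamma_t=\mathbb E\,E|y_t-\bar y_t|^2$. Each of the last two terms has mean square at most $L^2h\sum_{j<t}\Gamma_j$, by the Cauchy–Schwarz inequality and the orthogonality of martingale differences, respectively. Hence

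$$\Gamma_t\le9mh^2d^2+6L^2h\sum_{j<t}\Gamma_j.$$

Induction gives $\Gamma_T\le9mh^2d^2(1+6L^2h)^T\le9e^{6L^2}md^2/T^2$. Some outcome of the lottery does at least as well as the mean. □

A first-order rate is known for deterministic systems through sum-up rounding [20]. Corollary 6.3 permits random data with no regularity in time, and its constant does not depend on the number of actions.
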